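\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Dav}{D_{\rm avg}}
\newcommand{\Dmax}{D_{\rm max}}
\newcommand{\Rth}{R_s^{\rm th}}

\begin{document}

\title{A Short Proof of the Optimality Conditions for Lossy Source-Channel Coding with an Energy Harvesting Transmitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shahrbaf Motlagh, Badiei Khuzani and Mitran studied an energy harvesting transmitter whose power and bandwidth mismatch factor both depend on the battery charge. They bounded the average distortion from below, derived two coupled equations for a locally optimal policy, and deduced that the instantaneous distortion is constant while the battery is not empty. We give a short proof that takes the last two steps in the opposite order. When averages are taken per source symbol, Jensen's inequality gives both the lower bound and the constant distortion. The average distortion then depends only on the throughput, and one variation of the throughput gives the power equation. The optimality conditions are proved for a finite battery, any packet size distribution, and bounded power policies that stay away from zero outside each neighborhood of the empty state. We also show that two of the three free constants can be taken equal. The original statement is amended in two places: we restore a missing leakage term, and we treat zero instantaneous distortion separately. Examples show that both amendments are needed.
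\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{sensor} that runs on harvested energy cannot count on a steady transmission power. When its battery is low, it can still deliver an accurate description of its measurements by spending more channel uses on each of them. These channel uses must be recovered later, or else the sensor falls behind its source. Energy and bandwidth therefore have to be budgeted together.

Shahrbaf Motlagh, Badiei Khuzani and Mitran \cite{MKM} posed this as an optimization problem over a power policy and a mismatch factor policy. Their main result \cite[Sec.~IV]{MKM} consists of a distortion lower bound, two coupled necessary conditions for local optimality, and the fact that a locally optimal policy keeps the instantaneous distortion constant. We collect these statements in Theorem~\ref{thm:main} and give a simpler proof. (The only numbered theorem in \cite{MKM} is a result on storage processes, quoted from \cite{Asm} in order to set up the problem.)

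\subsection{Contributions}
The proof rests on one observation. For a given power policy, the mismatch factor only decides how a fixed supply of bits is shared among the source symbols. As distortion is convex in the rate, equal shares are best. This has the following consequences.
\begin{itemize}
\item The lower bound follows from Jensen's inequality in one variable. The Hessian computation and the case analysis of \cite[App.~A]{MKM} are not needed.
\item Constant distortion is proved directly, before any optimality equation. The mismatch factor equation then follows by substitution.
\item The power equation reduces to the first-order condition for throughput, which involves neither the source nor the mismatch factor. The two constrained variations of the distortion in \cite[(43)--(76)]{MKM} are thus replaced by one convexity inequality and one variation of the throughput.
\item The same argument covers every packet size distribution, and it shows that the constants $C_1$ and $\beta$ of \cite{MKM} can be taken equal.
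\end{itemize}
The last three items concern a finite battery and power policies that satisfy the regularity condition \eqref{eq:reg}. Every power policy admitted in \cite{MKM} that is continuous for positive charge satisfies this condition.

Our statement departs from the printed one in two places. First, the power equation \cite[(68)]{MKM} omits a leakage term. We prove the corrected equation, which is the printed one when there is no leakage. Second, the strict bounds on $\beta$ in \cite[Lemma~2]{MKM} require the constant distortion to be positive. Appendix~\ref{app:ex} gives a counterexample to each unamended statement. Equation numbers of \cite{MKM} refer to the arXiv version.

\subsection{Related Work}
The problem is treated in \cite{MKM} and in the thesis \cite{Thesis}, and we know of no other proof of the optimality conditions. Throughput maximization for the same storage model without leakage was studied by Mitran \cite{Mit} and by Badiei Khuzani and Mitran \cite{KM}. The bound on the mean power, the idea of perturbing the stationary density, and the concavity of the throughput in that density all appear in \cite{KM}. We use these ideas and prove what we need of them.

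The closest precedent for our use of convexity is due to Castiglione, Simeone, Erkip and Zemen \cite[Sec.~III-A]{CSEZ}. In a slotted system with unlimited energy and data buffers, they use Jensen's inequality to show that the distortion need not depend on the channel state, and that the two encoders can be optimized separately. Other convex formulations of distortion minimization with energy harvesting are found in \cite{OGE,AU}.

Our tools are standard. They are Jensen's inequality under a reweighted measure (see, e.g., \cite[Lemma~1]{Nee}), the convexity of the perspective of a convex function \cite[Sec.~3.2.6]{BV}, and du Bois-Reymond's choice of a test function. What we add is the reduction of the coupled finite-battery problem of \cite{MKM} to the throughput problem.

Sections~\ref{sec:pre} and \ref{sec:prob} describe the model and the optimization problem. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:gauss} treats the Gaussian case, and Section~\ref{sec:con} concludes.

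\section{Preliminaries}\label{sec:pre}
\subsection{Communication Model}
We keep the assumptions of \cite{MKM} on the source and the channel. The rate-distortion function $R_s$ is continuous on $(0,\infty)$ and vanishes on $[\Dmax,\infty)$, where $0<\Dmax<\infty$. On $(0,\Dmax)$ it is twice continuously differentiable, with $R_s'<0$ and $R_s''>0$. As $D\downarrow0$, we have $R_s'(D)\to-\infty$ and $R_s(D)\to\Rth\in(0,\infty]$. The channel rate $R_c$ is continuous on $[0,\infty)$ with $R_c(0)=0$. On $(0,\infty)$ it is twice continuously differentiable, with $R_c'>0$ and $R_c''<0$.

Let $\Delta$ be the distortion-rate function. It is the inverse of $R_s:(0,\Dmax]\to[0,\Rth)$, extended by zero to $[\Rth,\infty)$. On $(0,\Rth)$ we have $\Delta'=1/R_s'(\Delta)<0$ and $\Delta''>0$, and both $\Delta$ and $\Delta'$ tend to zero at $\Rth$. Hence $\Delta$ is continuous, convex and non-increasing on $[0,\infty)$, and continuously differentiable on $(0,\infty)$.

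The mismatch factor $\kappa$ is the number of channel uses per source symbol. At power $p$, each source symbol receives $\kappa R_c(p)$ bits, so the instantaneous distortion is
\begin{equation}\label{eq:D}
D(p,\kappa)=\Delta\big(\kappa R_c(p)\big).
\end{equation}
We denote its partial derivatives by $D_p$ and $D_\kappa$.

\subsection{Storage Model}
Energy packets arrive at the times of a Poisson process of rate $\delta>0$. Their sizes are positive and i.i.d., with tail distribution function $B$. We speak of \emph{exponential packets} when $B(z)=e^{-\lambda z}$. The battery has capacity $L$, which is finite unless stated otherwise. At charge $z$, the transmitter uses power $p(z)$ and mismatch factor $\kappa(z)\in(0,\infty)$, and the battery leaks at a given bounded rate $\ell(z)\ge0$. These functions are measurable, $p(0)=\ell(0)=0$, and
\begin{equation}\label{eq:reg}
\sup_{(0,L]}p<\infty,\qquad \inf_{[a,L]}p>0\quad\text{for every }a\in(0,L).
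\end{equation}
In \cite{MKM} the second condition is stated as $p(z)>0$ for $z>0$. The two forms agree when $p$ is continuous on $(0,L]$. The form \eqref{eq:reg} keeps the power positive under small perturbations, which \cite{MKM} takes for granted.

The stationary law $\pi$ of the charge consists of an atom $\pi_0\ge0$ at zero and a density $f\ge0$ on $(0,L]$. Equating the rates at which each level is crossed downward and upward \cite{Asm,BP} gives
\begin{equation}\label{eq:bal}
(p+\ell)f=\delta\pi_0B+Kf\quad\text{on }(0,L],\qquad\text{where}\quad (Kf)(z):=\delta\int_0^zB(z-u)f(u)\,du.
\end{equation}
As in \cite{MKM}, this equation is imposed as a constraint. We use no other property of the storage process.

\section{Problem Formulation}\label{sec:prob}
Integrals without limits are taken over $(0,L]$ with respect to $dz$. A \emph{feasible point} is a quadruple $(\pi_0,f,p,\kappa)$ as above that satisfies \eqref{eq:bal} and
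\begin{equation}\label{eq:con}
\pi_0+\int f=1,\qquad \frac{\pi_0}{\kappa(0)}+\int\frac f\kappa=1.
\end{equation}
The second constraint says that the transmitter keeps pace with the source. The problem is to minimize
\begin{equation}\label{eq:obj}
\Dav:=\frac{\pi_0}{\kappa(0)}\Dmax+\int\Delta\big(\kappa R_c(p)\big)\frac f\kappa
\end{equation}
over all feasible points. The \emph{throughput} of a feasible point is $T:=\int R_c(p)f$.

\begin{definition}\label{def:loc}
A feasible point is locally optimal if it minimizes $\Dav$ among the feasible points that have the same $\pi_0$ and $\kappa(0)$, and whose pair $(f,1/\kappa)$ is sufficiently close to its own in the essential supremum norm on $(0,L]$.
\end{definition}
The perturbations in \cite{MKM} also fix $\pi_0$ and $\kappa(0)$. Letting them vary would only strengthen the hypothesis of local optimality. No neighborhood is specified in \cite{MKM}, and Remark~\ref{rem:sep} covers the particular perturbations used there.

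The next lemma allows us to divide by $f$. Its short proof is in Appendix~\ref{app:pos}.
\begin{lemma}\label{lem:pos}
At a feasible point, $\inf_{[a,L]}f>0$ for every $a\in(0,L)$.
\end{lemma}

\section{Main Results}\label{sec:main}
In the following statement, $D$, $D_p$ and $D_\kappa$ are evaluated at $(p(z),\kappa(z))$ and regarded as functions of $z$.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:pre}, the following hold.
\begin{itemize}
\item[(a)] Every feasible point satisfies
\begin{equation}\label{eq:lb}
\Dav\ \ge\ \Delta(T)\ \ge\ \Delta\big(R_c(\bar P)\big),\qquad \bar P:=\delta\int B.
\end{equation}
For exponential packets, $\bar P=(\delta/\lambda)(1-e^{-\lambda L})$ and the bound extends to $L=\infty$. For exponential packets with $L=\infty$ and $\ell=0$, the infimum of $\Dav$ equals $\Delta(R_c(\delta/\lambda))$.

\item[(b)] At a locally optimal point with $L<\infty$, there are constants $D^\star$ and $\beta$ such that, for almost every $z\in(0,L]$, we have $D(z)=D^\star$ and
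\begin{equation}\label{eq:kap}
D(z)-\kappa(z)D_\kappa(z)+\beta=0.
\end{equation}
If $D^\star>0$, which is automatic when $\Rth=\infty$, then $-\Dmax<\beta<0$. For every $\beta$ in this interval, \eqref{eq:kap} determines exactly one value of the distortion. If $D^\star=0$, then $\beta=0$.

\item[(c)] At such a point there are also constants $C_1$ and $C_2$ such that, for almost every $z\in(0,L]$,
\begin{equation}\label{eq:pow}
\delta\kappa(z)\int_z^L\frac{D_p(u)}{\kappa(u)}B(u-z)\,du+D(z)-\big(p(z)+\ell(z)\big)D_p(z)+C_1+C_2\kappa(z)=0.
\end{equation}
One can take $C_1=\beta$.
\end{itemize}
\end{theorem}

If $p$, $\kappa$ and $\ell$ are continuous on $(0,L]$, then so is every term in (b) and (c), and the identities hold for all $z\in(0,L]$. Equation \eqref{eq:kap} is \cite[(76)]{MKM}. For exponential packets, \eqref{eq:pow} is \cite[(68)]{MKM} with the term $-\ell D_p$ restored.

We first record what we need about $\Delta$. For $r>0$, let $b(r):=\Delta(r)-r\Delta'(r)$ be the intercept of the tangent to $\Delta$ at $r$.

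\begin{lemma}\label{lem:tan}
\begin{itemize}
\item[(i)] If $X\ge0$ has mean $r\in(0,\infty)$, then $\mathbb E[\Delta(X)]\ge\Delta(r)$, with equality only if $\Delta(X)=\Delta(r)$ almost surely.
\item[(ii)] The function $q\,\Delta(R_c(p)/q)$ is jointly convex in $p\ge0$ and $q>0$.
\item[(iii)] The function $b$ is a decreasing bijection from $(0,\Rth)$ onto $(0,\Dmax)$, and $b(r)=0$ for $r\ge\Rth$.
\end{itemize}
\end{lemma}
\begin{proof}
By convexity,
\begin{equation}\label{eq:tan}
\Delta(x)\ge b(r)+\Delta'(r)\,x\qquad(x\ge0,\ r>0).
\end{equation}
Equality implies $\Delta(x)=\Delta(r)$. Indeed, it forces $x=r$ when $r<\Rth$, and the right side is zero when $r\ge\Rth$. Taking expectations gives (i).

For $p>0$, the function in (ii) equals $\max_{r>0}\,[\,b(r)q+\Delta'(r)R_c(p)\,]$, a maximum of convex functions. Convexity extends to $p=0$ by continuity.

For (iii), note that $b'=-r\Delta''<0$ on $(0,\Rth)$. Since $\Delta(r)\le b(r)\le\Delta(0)$, we have $b(0^+)=\Dmax$. If $\Rth<\infty$, the continuous function $b$ vanishes from $\Rth$ on. If $\Rth=\infty$, then \eqref{eq:tan} at $x=r/2$ gives $b(r)\le2\Delta(r/2)\to0$ as $r\to\infty$.
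\end{proof}

In terms of $D=\Delta(r)$, we have $-b(r)=R_s(D)/R_s'(D)-D$. The limits of this expression at $\Dmax$ and at $0$ are the numbers $\beta_{\rm min}$ and $\beta_{\rm max}$ of \cite[Lemma~2]{MKM}. By (iii), the interval $(\beta_{\rm min},\beta_{\rm max})$ is therefore always $(-\Dmax,0)$.

\subsection{Distortion Lower Bound}
We prove part (a).

\subsubsection{Finite Battery Capacity}
Integrating \eqref{eq:bal} gives $\int pf\le(\pi_0+\int f)\bar P=\bar P$. As $R_c$ is concave and increasing, $T\le R_c(\bar P)$. By \eqref{eq:con}, $\pi(dz)/\kappa(z)$ is a probability measure on $[0,L]$. It describes the charge seen by a typical source symbol. Under this measure, $X=\kappa R_c(p)$ has mean $T$, and $\Delta(X)$ has mean $\Dav$. Jensen's inequality gives \eqref{eq:lb}.

\subsubsection{Infinite Battery Capacity}
For exponential packets, the same argument applies with $L=\infty$ and does not use \eqref{eq:reg}. If $\ell=0$, take $\kappa\equiv1$ and a constant power $P>\delta/\lambda$ for $z>0$. The constraints are met by
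\[
\pi_0=1-\frac{\delta}{\lambda P},\qquad f(z)=\frac{\pi_0\delta}{P}\,e^{-(\lambda-\delta/P)z}.
\]
Then $\Dav=\pi_0\Dmax+(1-\pi_0)\Delta(R_c(P))$, which tends to $\Delta(R_c(\delta/\lambda))$ as $P\downarrow\delta/\lambda$. \qed

\subsection{Locally Optimal Resource Allocation}
We prove parts (b) and (c). Fix a locally optimal point.

\subsubsection{Instantaneous Distortion}
We keep $p$ and $f$, and move the mismatch factor toward one that gives all source symbols the same rate. On $(0,L]$, put $q:=1/\kappa$ and
\[
\phi(z):=\frac{z(L-z)}{1+q(z)},\qquad r:=\frac{\int\phi R_c(p)f}{\int\phi qf}>0,\qquad q_\epsilon:=(1-\epsilon\phi)\,q+\epsilon\phi\,\frac{R_c(p)}{r}.
\]
The weight $\phi$ serves only to make $q_\epsilon-q$ uniformly $O(\epsilon)$ and zero at both ends. The choice of $r$ gives $\int q_\epsilon f=\int qf$, so the mismatch factor $1/q_\epsilon$ is feasible for small $\epsilon>0$. Let $\Dav^\epsilon$ be its average distortion. Local optimality, Lemma~\ref{lem:tan}(ii) and the definition of $r$ give
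\[
0\ \le\ \Dav^\epsilon-\Dav\ \le\ \epsilon\int\Big[\Delta(r)-\Delta\big(\kappa R_c(p)\big)\Big]\phi qf.
\]
Under the probability density proportional to $\phi qf$, which is positive on $(0,L)$, the mean of $\kappa R_c(p)$ is $r$. Lemma~\ref{lem:tan}(i) therefore forces $D(z)=\Delta(r)=:D^\star$ almost everywhere.

If $D^\star=0$, then $\kappa R_c(p)\ge\Rth$, so $D$, $D_p$ and $D_\kappa$ vanish almost everywhere. Both \eqref{eq:kap} and \eqref{eq:pow} then hold with $\beta=C_1=C_2=0$. From now on let $D^\star>0$. Then
\begin{equation}\label{eq:rate}
\kappa R_c(p)=r\in(0,\Rth)\qquad\text{almost everywhere}.
\end{equation}
By \eqref{eq:D}, $D-\kappa D_\kappa=b(\kappa R_c(p))$. Thus \eqref{eq:kap} holds with $\beta=-b(r)$, and the rest of (b) is Lemma~\ref{lem:tan}(iii). \qed

\subsubsection{Transmission Power}
Put $m:=\int f/\kappa$. By \eqref{eq:rate}, $r=T/m$, and hence
\begin{equation}\label{eq:red}
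\Dav=(1-m)\Dmax+m\,\Delta(T/m).
\end{equation}
Since $m=1-\pi_0/\kappa(0)$ is fixed, only the throughput is left to vary.

Let $h$ be bounded, zero on $(0,a]$ for some $a\in(0,L)$, and such that $\int h=0$. Put $f_\epsilon:=f+\epsilon h$, and let $p_\epsilon$ be the power that \eqref{eq:bal} assigns to $(\pi_0,f_\epsilon)$. Subtracting the two instances of \eqref{eq:bal} gives
\begin{equation}\label{eq:diff}
f_\epsilon\,(p_\epsilon-p)=\epsilon\big(Kh-(p+\ell)h\big).
\end{equation}
By Lemma~\ref{lem:pos}, for small $|\epsilon|$ we have $f_\epsilon>0$, $p_\epsilon=p$ on $(0,a]$, and $p_\epsilon=p+O(\epsilon)$ uniformly on $[a,L]$. In particular, $p_\epsilon$ satisfies \eqref{eq:reg}. Expanding $R_c$ to first order, inserting \eqref{eq:diff} and exchanging the order of integration, we find the new throughput
\begin{equation}\label{eq:T}
T_\epsilon=\int f_\epsilon\big[R_c(p)+R_c'(p)(p_\epsilon-p)\big]+o(\epsilon)=T+\epsilon\int h\Phi+o(\epsilon),
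\end{equation}
where
\begin{equation}\label{eq:Phi}
\Phi(z):=R_c(p(z))-\big(p(z)+\ell(z)\big)R_c'(p(z))+\delta\int_z^LB(u-z)R_c'(p(u))\,du.
\end{equation}

Now keep $\kappa(0)$ and set $1/\kappa_\epsilon:=mR_c(p_\epsilon)/T_\epsilon$ on $(0,L]$. The resulting point is feasible, and it tends to the given one in the norm of Definition~\ref{def:loc}. Its average distortion is \eqref{eq:red} with $T_\epsilon$ in place of $T$. As $\Delta'(r)<0$ and $\epsilon$ may have either sign, local optimality gives $\int h\Phi=0$.

The function $\Phi$ is bounded on $[a,L]$ by \eqref{eq:reg}. We may therefore take $h=w(\Phi-c)$, where $w(z)=(z-a)^+(L-z)$ and $c=\int w\Phi/\int w$. This yields $\int w(\Phi-c)^2=0$. Since $a$ is arbitrary, $\Phi$ equals a single constant $c$ almost everywhere on $(0,L]$.

Finally, \eqref{eq:rate} gives $D_p=\kappa\Delta'(r)R_c'(p)$ and $D=-\beta+\kappa\Delta'(r)R_c(p)$. The left side of \eqref{eq:pow} is thus
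\begin{equation}\label{eq:trans}
\kappa(z)\big(\Delta'(r)\Phi(z)+C_2\big)+C_1-\beta,
\end{equation}
which vanishes for $C_1=\beta$ and $C_2=-c\Delta'(r)$. This completes the proof of Theorem~\ref{thm:main}. \qed

\begin{remark}\label{rem:sep}\upshape
The derivation in \cite{MKM} moves only one of $f$ and $1/\kappa$ at a time, in a continuous direction that vanishes at both ends and preserves \eqref{eq:con}. For $p$ and $\kappa$ continuous on $(0,L]$, optimality against small moves of this kind still gives (b) and (c), except for our addition $C_1=\beta$. The move used for (b) is already of this kind.

For (c), with $D^\star>0$, keep $\kappa$ fixed and take $h$ continuous with compact support in $(0,L)$ and $\int h=\int h/\kappa=0$. Then $\kappa R_c(p_\epsilon)=r+O(\epsilon)$ uniformly. Expanding $\Delta$ at $r$ in \eqref{eq:obj} shows that $\Dav$ changes by $\Delta'(r)(T_\epsilon-T)+o(\epsilon)$, so again $\int h\Phi=0$. A linear functional that vanishes on the common kernel of two others is a combination of them. Hence $\Phi=c+c'/\kappa$, and \eqref{eq:trans} vanishes for $C_1=\beta-c'\Delta'(r)$ and $C_2=-c\Delta'(r)$.
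\end{remark}

\begin{remark}\upshape
In \cite{MKM}, $C_1$ and $\beta$ are found by numerical search as separate parameters. They differ by less than $0.02$ in every row of Tables I--IV there, which is consistent with part (c).
\end{remark}

\begin{remark}\upshape
The reduction also gives the optimal value: $\inf\Dav=\Delta(\sup T)$, where both extrema are over all feasible points. One inequality is \eqref{eq:lb}. For the other, keep $(\pi_0,f,p)$ and set $\kappa=T/(mR_c(p))$ on $(0,L]$. If $\pi_0=0$, take $m=1$. Otherwise take $\kappa(0)=\pi_0/(1-m)$ and let $m\uparrow1$ in \eqref{eq:red}.
\end{remark}

\subsection{A Fixed Mismatch Factor}
Suppose that $\kappa\equiv1$ is imposed, and put $\tilde D(p):=\Delta(R_c(p))$. Then $\Dav=\pi_0\Dmax+\int\tilde D(p)f$. The expansion \eqref{eq:T} used only the continuous differentiability of $R_c$, so it applies to $\tilde D$ as well. With the same test function, a local optimum of this restricted problem satisfies, for some constant $C$ and almost every $z$,
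\[
\delta\int_z^LB(u-z)\tilde D'(p(u))\,du+\tilde D(p(z))-\big(p(z)+\ell(z)\big)\tilde D'(p(z))+C=0.
\]
For exponential packets, this is the integral equation of \cite[Sec.~IV-C]{MKM}, again with the leakage term restored.

\section{Gaussian Source and Channel}\label{sec:gauss}
Let $\Delta(r)=\sigma^22^{-2r}$ and $R_c(p)=\frac12\log_2(1+p/N)$. Here $\Rth=\infty$, so \eqref{eq:rate} holds at every locally optimal point. Put $x:=2r\ln2=\kappa\ln(1+p/N)>0$. Then $-\beta=b(r)=\sigma^2(1+x)e^{-x}$, that is,
\[
(-1-x)\,e^{-1-x}=\frac{\beta}{\sigma^2e}.
\]
Since $-1-x<-1$, the solution lies on the lower real branch $W_{-1}$ of the Lambert function. For almost every $z\in(0,L]$ we obtain
\[
\kappa(z)=-\frac{1+W_{-1}\big(\beta/(\sigma^2e)\big)}{\ln\big(1+p(z)/N\big)},\qquad D^\star=\sigma^2\exp\Big(1+W_{-1}\big(\beta/(\sigma^2e)\big)\Big).
\]
These are the formulas of \cite[Sec.~V]{MKM}, where it is noted that a larger power goes with a smaller mismatch factor. By \eqref{eq:rate}, this holds for every source and channel of Section~\ref{sec:pre} whenever $D^\star>0$.

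\section{Conclusion}\label{sec:con}
We have reproved the lower bound and the optimality conditions of \cite{MKM}, the latter under \eqref{eq:reg} and with the two amendments described in the introduction. At a local optimum with positive instantaneous distortion, the two coupled equations express two separate facts. All source symbols sent from a non-empty battery receive the same number of bits, and the power policy satisfies the first-order condition for throughput. The first fact follows from convexity alone, and proving it first removes the coupling from the second.

\appendices
\section{Proof of Lemma~\ref{lem:pos}}\label{app:pos}
It suffices to consider $a$ so small that $B(2a)>0$. Let $F(z):=\pi([0,z])$. By \eqref{eq:bal}, $F'\le MF$ almost everywhere on $[a,L]$, where $M=\delta/\inf_{[a,L]}p$. Hence $F(a)\ge e^{-ML}F(L)>0$. For an integer $k\ge1$ and $z\in[ka,(k+1)a]\cap(0,L]$, \eqref{eq:bal} also gives
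\[
f(z)\ \ge\ \frac{\delta B(2a)}{\sup(p+\ell)}\,\pi\big([(k-1)a,ka]\big).
\]
By induction, the right side is positive for each of the finitely many $k$ with $ka\le L$. \qed

\section{The Two Amendments}\label{app:ex}
This appendix is not used in the proof of Theorem~\ref{thm:main}. Both examples have exponential packets, $L<\infty$, the Gaussian channel, $\kappa\equiv1$, and a constant power $P>0$ on $(0,L]$. A feasible point is obtained from
\[
f(z)=\frac{\pi_0\delta e^{-\lambda z}}{P+\ell(z)}\exp\left(\int_0^z\frac{\delta\,du}{P+\ell(u)}\right),
\]
with $\pi_0$ chosen to make the total mass one. In each example this point minimizes $\Dav$ among all feasible points with the same $\pi_0$ and $\kappa(0)$. It therefore meets the conditions \cite[(56), (57)]{MKM} from which the equations there are derived.

\emph{The leakage term.} In \cite[(61)]{MKM}, the derivative of the perturbed power has $p$ where \eqref{eq:diff} has $p+\ell$. To see that this affects the result, take a Gaussian source and
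\[
\ell(z)=\delta\int_z^Le^{-\lambda(u-z)}\,du,\qquad 0<z\le L.
\]
Then $\Phi=R_c(P)-PR_c'(P)$ is constant. Consider any feasible point $(\pi_0,\hat f,\hat p,\hat\kappa)$ with $\hat\kappa(0)=1$, and put $h:=\hat f-f$. Identity \eqref{eq:diff} holds with $\epsilon=1$, so the concavity of $R_c$ gives
\[
\hat T\le\int\hat f\,\big[R_c(P)+R_c'(P)(\hat p-P)\big]=T+\int h\Phi=T.
\]
With $m=1-\pi_0$, Jensen's inequality for the density $\hat f/(m\hat\kappa)$ now yields
\[
\hat D_{\rm avg}\ge(1-m)\Dmax+m\Delta(\hat T/m)\ge(1-m)\Dmax+m\Delta(T/m)=\Dav.
\]
Our point is thus optimal. However, the printed equation \cite[(68)]{MKM} reads
\[
\ell(z)D_p+D-PD_p+C_1+C_2=0
\]
at this point. No choice of $C_1$ and $C_2$ satisfies it, since $D$ and $D_p\ne0$ are constant and $\ell$ is not.

\emph{Zero distortion.} Take a binary source with Hamming distortion, $\ell=0$, and $P$ so large that $R_c(P)>\Rth$. Then $\Dav=\pi_0\Dmax$, which by \eqref{eq:obj} is the least value possible for the given $\pi_0$ and $\kappa(0)$. Here $D=D_\kappa=0$ on $(0,L]$, so \eqref{eq:kap} forces $\beta=0=\beta_{\rm max}$.

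\end{document}
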